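# Fair sharing can be unstable at arbitrarily low load: bursts of two-flow batches in a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rossi advocate per-batch fairness for datacenter traffic, in part because its mean performance on an isolated link does not depend on how batches of flows are chained into bursts. We show that, in the worst case, not even stability survives when the flows of a batch cross different links. For Poisson bursts of at most $m$ back-to-back batches, every work-conserving scheduler is stable when all link loads are below $1/m$. We construct networks of processor sharing links that are unstable at load $O(1/m)$ although no batch has more than two flows. The construction uses deterministic sizes and its constant is very large. With sufficiently wide batches, we obtain instability at any load above $1/m$. In both cases the same traffic is stable at all loads below 1 if the flows of each batch are sent one at a time.

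## 1 Introduction

Datacenter flows are issued in *batches*, and batches are chained into *bursts* in which each batch waits for its predecessor. Roberts and Rossi [1] show that this structure erodes the advantage of size-based scheduling, and they propose sharing each link fairly between batches. An isolated link is then a processor sharing (PS) queue. At load $\rho<1$ its normalized mean completion time is $1/(1-\rho)$ and its number of active batches is geometric, whatever the burst length.

We ask how far this robustness extends to a network. It is classical that PS links remain stable up to load 1 with batches alone, and also with bursts alone. We show that the combination behaves very differently. If bursts have up to $m$ batches and a batch may span several links, the load at which fair sharing guarantees stability is only of order $1/m$.

Our main contribution is to obtain this collapse with batches of two flows, the smallest number possible. The second flow of a batch can make a PS link act as a timer, and such timers keep a growing crowd of bursts synchronized forever. A further contribution is the exact threshold when batch width is unrestricted. It equals $1/m$, so fairness then guarantees no more than the worst work-conserving scheduler. Both are worst-case results, for specially built traffic with no pause between batches.

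Sec. 2 presents the model and earlier work. Sec. 3 treats batches of two flows and Sec. 4 treats wide batches. Consequences for per-batch fairness are drawn in Sec. 5.

## 2 Batches and bursts in a network

### 2.1 Queuing model

The flows of a batch may have endpoints in many machines, and the next batch may wait for all of them [2]. We therefore consider a finite set of unit capacity links, with each flow constrained by one link.

Bursts of finitely many types arrive as independent Poisson processes. A burst is a sequence of at most $m$ batches, and a batch has at most $w$ flows, on distinct links. The type fixes the links and the distributions of the flow sizes, which are independent with finite means. The flows of a batch start together as soon as the previous batch is complete.

Unless stated otherwise, every link applies PS. A burst never has two simultaneous flows on a link, so per-flow, per-batch and per-burst fairness coincide.

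The *load* of a link is the mean work brought to it per unit time by arriving bursts. Let $N(t)$ be the number of bursts in progress, starting from an empty network. The network is *stable* if the distributions of $N(t)$ are tight, and *unstable* if $N(t)\to\infty$ almost surely. Define
$$\rho^*(w,m)=\sup\{\rho:\ \text{every such network with all link loads below }\rho\text{ is stable}\}.$$

### 2.2 Batches alone and bursts alone are harmless

If $m=1$, each link is an M/G/1 queue, so $\rho^*(w,1)=1$. If $w=1$, we have an open network of PS queues with fixed routes. This has a product form stationary distribution whenever all loads are below 1 [3, Ch. 3], [4]. Hence $\rho^*(1,m)=1$.

Other results also suggest that fairness is safe. Max-min fairness achieves full capacity for independently arriving multi-link flows [5]. Proportional fairness does so even with Markovian routing between flow classes [6].

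### 2.3 Underloaded networks can be unstable

Instability below load 1 is well known under priority scheduling [7, 8]. Under FIFO it occurs at arbitrarily low load, in both stochastic [9] and adversarial [10] models. We take from that work the general plan of amplifying a backlog along a long chain of queues.

The examples we know of with sharing disciplines rely on class weights [11] or on work lost through retransmission [12]. We know of none with egalitarian PS links, Poisson arrivals, fixed routes and no lost work.

## 3 Batches of two flows

We first give a load below which stability is assured, and then a network that matches it up to a constant factor. All proofs are in the appendix.

### 3.1 A guaranteed load

**Theorem 1.** *If all link loads are below $1/m$, the network is stable for every batch width and under any work-conserving link schedulers.*

This adapts to our model the known hop count bounds for packet networks [13, 14]. It makes no use of fairness, and one might expect it to be very pessimistic for PS.

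### 3.2 The ring

Fix $K=4096$, $R=1000$, $W=21K$ and $\delta=1/32$. The network is a ring of $L$ *sections*, indexed modulo $L$. Section $h$ has a *main link* $M_h$ and $2K$ *gates* $G_{h,1},\dots,G_{h,2K}$.

Bursts arrive at rate $\lambda=1/(64WL)$, with a type uniform on $\{1,\dots,2K\}$. The types form two *halves*, $\{1,\dots,K\}$ and $\{K+1,\dots,2K\}$. A burst starts at section 0 and goes round the ring $R$ times. Its *passage* through section $h$ has three parts:

1. An *entry batch*, with a flow of size $1/4$ on $M_h$ and a flow of size $\delta$ on $M_{h-1}$. The $\delta$-flow is omitted in the first passage of the burst.
2. A single flow of size 2 on $M_h$.
3. Rounds $r=1,\dots,2K$, as follows.

| Type of the burst | What it sends in round $r$ |
|---|---|
| In the half not containing $r$ (a *carrier*) | One batch: size 6 on $M_h$ and size 8 on $G_{h,r}$ |
| $r$ | Three successive flows: 2 on $M_h$, 8 on $G_{h,r}$, 2 on $M_h$ |
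| Any other | One flow of size 6 on $M_h$ |

A passage has $2K+4$ batches. Together with the next $\delta$-flow, it places at most $W$ units of work on its section. All link loads are thus at most $\lambda RW<16/L$.

**Theorem 2.** *For every $L\ge 300K^2$, the ring is unstable.*

**Corollary 1.** *There is an absolute constant $C$ such that, for all $w\ge2$ and $m\ge1$,*
$$\frac1m\le\rho^*(w,m)\le\frac Cm .$$

For the upper bound, take $L=\lfloor m/((2K+4)R)\rfloor$ when this is large enough, and use $\rho^*\le1$ otherwise.

### 3.3 Why the ring fails

Informally, $n$ synchronized bursts spend a time of order $n$ in each section, and hence of order $nm$ in the network. New arrivals cross the empty sections quickly and join the crowd from behind. The crowd more than replaces itself once $\lambda m$ exceeds a constant.

The difficulty is that PS disperses a crowd, since the first burst to reach an empty link runs ahead at full speed. The second flow of a batch prevents this in two ways:

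- The entry batch ties the leaders to the old main link until the new one is crowded. This multiplies the spread of the crowd by a constant.
- The rounds shrink the spread again. Carriers fill a gate without being delayed by it. Type $r$ enters behind them and leaves in a very short interval at the end of the gate's busy period, whatever its earlier spread. Each half is aligned in this way on the other.

## 4 Wide batches

With enough flows per batch, Theorem 1 is exactly tight.

**Theorem 3.** *For every $m\ge2$ and $\rho>1/m$, there is an unstable PS network with bursts of $m$ batches and all link loads below $\rho$. Consequently,*
$$\lim_{w\to\infty}\rho^*(w,m)=1/m.$$

Choose $\lambda$ with $1/m<\lambda<\min(\rho,1)$, and let $\theta$ be the reciprocal of a large integer. There are $m$ *stations*, indexed modulo $m$, each with $J=\theta^{-3}$ links. There are $m$ classes of bursts, each of rate $\lambda$.

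A class $i$ burst first visits stations $i+1,\dots,i+m-1$. At each it sends one *narrow* flow, of exponential size with mean $\theta^{-2}$, on an independently and uniformly chosen link. It ends with a *wide* batch, made of a unit size flow on every link of station $i$. Each link has load $\lambda(1+(m-1)\theta)$, which is below $\rho$ for small $\theta$.

A wide batch claims a fair share on $J$ links and a narrow flow on only one. Wide batches therefore obtain something close to priority. For $m=2$ this emulates the priority network of Rybko and Stolyar [8]. For general $m$ the stations are congested one at a time, and the congested station holds back the traffic of all the others.

## 5 Consequences for per-batch fair shares

When all flows of a batch share their only bottleneck, as on the incast link of [1], the batch is a single PS customer. This is the case $w=1$, and it remains stable up to load 1 in a network. When a batch has separate bottlenecks, our results have three consequences:

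- No fixed utilization target makes fair sharing safe for all burst lengths. With wide batches, two batches per burst already reduce the safe load to $1/2$.
- Link loads alone do not control the list of active batches that a fair scheduler must keep. In our examples the longest list tends to infinity.
- Parallel transmission can itself cause the collapse. Sending the flows of each batch in succession leaves all loads unchanged and restores the product form of Sec. 2.2.

## 6 Conclusion

The insensitivity of fair sharing to bursts does not extend to batches that span even two links. The guaranteed load falls from 1 to $\Theta(1/m)$, and to exactly $1/m$ for unrestricted width.

These examples limit what can be proved about fairness, and they are not meant to describe typical traffic. We have not tried to optimize the constant for $w=2$. Nor have we shown that instability persists with inactivity intervals between batches, or with identically distributed flow sizes.

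## Appendix: Proofs

### Proof of Theorem 1

Let $\rho<1/m$ be the largest load, and fix $t$. Put $x_0=0$. Let $x_{i+1}$ be the largest $x\ge x_i$ such that some link is busy throughout $(t-x,t-x_i)$, and put $d_i=x_{i+1}-x_i$. All $x_i$ are at most $t$.

The last flow of a batch keeps its link busy for the whole life of the batch. A batch ending at or after $t-x_i$ therefore starts at or after $t-x_{i+1}$. By iteration, a burst with a batch starting at or after $t-x_{i+1}$ arrived at or after $t-x_{i+m}$.

If $d_i>0$, the link defining $x_{i+1}$ begins a busy period at $t-x_{i+1}$. The work $d_i$ it performs up to $t-x_i$ thus belongs to bursts that arrived in $[t-x_{i+m},t-x_i]$.

Let $a_l(x)$ be the total work for link $l$, of load $\rho_l$, in the bursts arriving in $[t-x,t]$. For $\varepsilon>0$, put
$$Z=\max_l\ \sup_{0\le x\le t}\big(|a_l(x)-\rho_lx|-\varepsilon x\big).$$
By the strong law of large numbers, $Z$ is tight uniformly in $t$. We have shown that
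$$d_i\le\rho(d_i+\dots+d_{i+m-1})+2\varepsilon x_{i+m}+2Z.$$
For $0<q<1$, the finite quantity $S=\sum_iq^id_i$ therefore satisfies
$$S\le q^{-m}\Big(m\rho+\frac{2\varepsilon}{1-q}\Big)S+\frac{2Z}{1-q}.$$
Choose $q$, and then $\varepsilon$, so that the coefficient of $S$ on the right is below 1. Then $S$ is tight. Every burst present at $t$ arrived within the last $x_m\le q^{-m}S$ time units, so $N(t)$ is tight. ∎

### A zero-one argument

For Theorems 2 and 3 it suffices to find, for each $x$, a number $p(x)>0$ such that $N(t)\to\infty$ with probability at least $p(x)$ from any state with at most $x$ bursts.

Indeed, by Lévy's zero-one law, the conditional probability of divergence given the past tends almost surely to 0 on the event that $N(t)$ does not diverge. On that event, $N(t)$ returns below some level $x$ at arbitrarily large times, and the conditional probability is then at least $p(x)$. The event therefore has probability zero.

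### Proof of Theorem 2

Put $\gamma=1/K$, $\beta=1/K^2$ and $\varepsilon=\beta/3000$. Then $\delta=128\gamma$, $R\beta\le\gamma$ and $W\beta\le\delta$. We repeatedly use the fact that flows of equal size on a PS link complete in the order they start.

**Initial state.** Suppose at most $x$ bursts are present, and let $n_0\ge x/\varepsilon$ be a large multiple of $2K$. With positive probability depending only on $n_0$, the next $1/8$ time unit brings exactly $n_0/(2K)$ bursts of each type. Call the end of this interval $t_0=0$, and put $f(t)=n_0+\lambda t$.

By the strong law, for large $n_0$ the following holds with probability at least $1/2$:

> (∗) For every set of types and all $0\le s\le t$, the number of arrivals of those types in $(s,t]$ is within $\varepsilon f(t)$ of its mean.

We assume (∗). The rest of the proof is deterministic.

**Stages and the core.** We construct times $t_0<t_1<\cdots$. Call $(t_k,t_{k+1}]$ *stage* $k$, and write $f_k=f(t_k)$.

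Number the passages of the $n_0$ initial bursts consecutively from 0. Number those of a burst arriving in stage $j$ from $L\lfloor j/L\rfloor$. Passage $k$ then always takes place in section $k$ modulo $L$.

A burst is a *stray* if it is one of the pre-existing bursts, or if it arrives in a stage $j\equiv-2$ or $-1\pmod L$. All other bursts are *regular*.

A burst is *admitted* to a passage when it completes the $\delta$-flow of that passage, or on arrival if the passage is its first. From admission to passage $k$ until its next admission or its departure, it always has a flow in section $k$. This period lasts at most $Wy$ if no link of the section carries more than $y$ flows.

The *core* of stage $k$ consists of the regular bursts admitted to passage $k$ by time $t_k$. Let $n_k$ be its size. We prove the following by induction on $k$.

- (a) At $t_k$, no regular burst has received more than one unit of service on $M_k$ in passage $k$.
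- (b) All strays up to $t_k$, together with the regular bursts present at $t_k$ outside the core, number at most $\beta f_k/4$.
- (c) $f_k/2\le n_k\le2f_k$.
- (d) $Wn_j/2\le t_{j+1}-t_j\le Wn_j$ for all $j<k$.

These hold for $k=0$. Assume them up to $k$, and write $n=n_k$ and $M=M_k$.

**Step 1: counting.** By (c) and (d), each completed stage multiplies $f$ by at least $1+\lambda W/4$. Any $L$ consecutive stages thus multiply it by at least $1+1/256$.

A burst whose last passage is numbered $k$ or less arrived at least $(R-2)L$ stages before $t_k$. Since $(1+1/256)^{R-2}>20$,
$$\#\{\text{bursts whose last passage is numbered }\le k\}\le f_k/10. \tag{1}$$
In particular, at least $3n/4$ core bursts have a passage $k+1$.

An *outsider* is a burst outside the core that is present at some time in $[t_k,t_k+Wn]$. By (b), (c) and (∗), there are at most $\beta n$ outsiders. The estimates below keep the whole stage within this interval.

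The bursts that have arrived by $t_k$ and have a passage $k$ are the arrivals of one time interval, possibly together with the initial bursts. By (b), all but $\beta f_k/4$ of them are in the core. By (∗), a set of types of probability $p$ therefore has between $(p-\beta)n$ and $(p+\beta)n$ core members. Thus each type has at least one and at most $\gamma n$ members, and each half has $n/2$ members to within $\gamma n$.

**Step 2: one round.** Let $\tau$ denote time measured in units of $n$. Let $V$ be the virtual time of $M$: it equals 1 at $t_k$ and grows at the service rate of each flow on $M$.

The *position* of a core burst is the service it has received on $M$ in passage $k$, plus 2 once it has left the gate of its own type. Its *lag* is $V$ minus its position. Lags start in $[0,1]$ by (a), and a lag is constant while the burst has a flow on $M$. Round $r$ covers positions $p_r$ to $p_r+6$, where $p_r=9/4+6(r-1)$.

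Suppose that, when $V=p_r-1/2$, every core burst has a flow on $M$, none has a flow on a gate, and all lags lie in $[-1/4,5/4]$. This is true for $r=1$.

For a core carrier $i$ of round $r$, let $\ell_i$ be its lag and $\nu_i$ the number of core carriers with lag at least $\ell_i$. Put
$$\Phi=\max_i\,(\ell_i+8\nu_i/n)-4 .$$
The carriers form one half, so
$$\min_i\ell_i-8\gamma\le\Phi\le\max_i\ell_i+8\gamma. \tag{2}$$

*Claim. When $V=p_r+11/2$, every core burst again has a flow on $M$ and none on a gate. The lags of type $r$ are within $28\gamma$ of $\Phi$, and all other lags are unchanged.*

While $V\le p_r+11/2$, core bursts not of type $r$ have position below $p_r+6$. They therefore stay on $M$ and keep their lags. Hence $M$ carries between $(1-\gamma)n$ and $(1+\gamma)n$ flows, which gives
$$|d\tau/dV-1|\le\gamma. \tag{3}$$
Choose the origin of $\tau$ so that $\tau=V$ when $V=p_r-1/2$. Then $|\tau-V|\le6\gamma$ over the range considered.

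Carrier $i$ starts its gate flow at the time $\tau_i$ when $V=p_r+\ell_i$. The carriers' gate flows cannot all be complete before
$$E=\max_i\,(\tau_i+8\nu_i/n),$$
and $|E-(p_r+4+\Phi)|\le6\gamma$.

Core bursts of type $r$ reach the gate while $p_r+7/4\le V\le p_r+13/4$. This is after all the core carriers and, by (2), before $E$. Their flows have the same size as those of the carriers, so they complete after them, and no earlier than $E$.

Let $\sigma$ be the start of the gate's busy period in progress just before $E$. The definition of $E$ gives
$$\sigma+\tfrac8n\,\#\{i:\tau_i\ge\sigma\}\le E.$$
In units of $n$, type $r$ adds at most $8\gamma$ to this busy period. Outsiders add at most $8R\beta\le8\gamma$. The busy period thus ends by $E+16\gamma$.

Each core burst of type $r$ therefore returns to $M$ with $V$ within $28\gamma$ of $p_r+4+\Phi$. By (2), this is before $V=p_r+11/2$. It returns at position $p_r+4$, so its new lag is within $28\gamma$ of $\Phi$. This lag exceeds $-1/2$, so the burst is still on $M$ when $V=p_r+11/2$. The claim follows.

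**Step 3: all the rounds.** In rounds $1,\dots,K$ the carriers are the second half. Their lags do not change, so $\Phi$ is the same in all these rounds. The lags of the first half end in $I=[\Phi-28\gamma,\Phi+28\gamma]$.

In the remaining rounds the carriers are the first half. By (2) and the claim, the lags of the second half end within $36\gamma$ of $I$.

All lags stay in $[-72\gamma,1+72\gamma]$ between rounds, so the hypothesis of Step 2 holds for every round. The final lags lie in an interval of length $128\gamma=\delta$.

Let $\tau_0$ be the time when the first core burst ends round $2K$, and let $v$ be the value of $V$ at that time. All core bursts end the round while $V\in[v,v+\delta]$. **Define $t_{k+1}$ to be the time $\tau_0+4\delta$.**

By (3), the time from $t_k$ to $\tau_0$ is between $(1-\gamma)12Kn\ge Wn/2$ and $(1+\gamma)(12K+3)n$. This gives (d).

Every core burst has left $M$ by the time $V$ reaches $v+2\delta$. As $M$ carries at most $(1+\gamma)n$ flows, section $k$ holds no core flow after $\tau_0+3\delta$.

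**Step 4: no regular burst escapes.** A regular outsider starts passage $k$, if at all, after every core burst. Indeed, either it arrives after $t_k$, or its $\delta$-flow completes after theirs and so started after theirs.

By induction over batches, such an outsider ends each batch of passage $k$ no earlier than the core bursts of its type. Hence no regular burst starts passage $k+1$ before $\tau_0$.

Let $\tau_1$ be the time when $V=v+\delta$. Because of the $\delta$-flow, no regular burst completes the entry batch of passage $k+1$ before $\tau_1$. At $\tau_1$, each has thus received at most $1/4$ on $M_{k+1}$ in that passage.

By $\tau_1$, at least $3n/4$ core bursts have started their entry flow on $M_{k+1}$. Between $\tau_0$ and $\tau_0+4\delta$ this link performs at most $n/8$ work, so at most $n/2$ of these flows complete. It therefore carries at least $n/4$ flows from $\tau_1$ to the end of the stage. In that period it gives any one burst at most $(n/8)/(n/4)=1/2$. This proves (a) for $k+1$.

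**Step 5: latecomers catch up.** The *deficit* of a regular burst present at $t_k$ is $k-q$, where $q$ is the latest passage to which it has been admitted. Deficit 0 means that the burst is in the core, and by Step 3 it then stays in successive cores until it leaves.

A regular burst arriving in stage $j$ has deficit at most $L-2$ at $t_{j+1}$. This is the reason for excluding strays.

Consider a burst with deficit between 1 and $L-2$ at $t_k$. During stage $k$ the core uses only sections $k$ and $k+1$, so sections $q,\dots,k-1$ carry only outsiders. The burst crosses each of them in time at most $W\beta n$.

By $\tau_0$ it has therefore left, advanced $1/(2\beta)$ passages, or been admitted to passage $k$. In the last case it leaves or is admitted to passage $k+1$ by $t_{k+1}$, because section $k$ carries only outsiders during the final $\delta n\ge W\beta n$ time units.

Each stage thus cancels a deficit or reduces it by at least $1/(2\beta)-1\ge1/(3\beta)$. The regular bursts present outside the core at $t_{k+1}$ all arrived in the last $3\beta L+1$ stages. Each of these stages lasts at most $2Wf_{k+1}$, so by (∗) such bursts number at most
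$$\Big(\frac{3\beta}{32}+\frac1{32L}+\varepsilon\Big)f_{k+1}.$$

Strays arrive in two consecutive stages out of every $L$. Each such pair brings at most $(1/(16L)+\varepsilon)f$ strays, with $f$ evaluated at the end of the pair, or at $t_{k+1}$ for an unfinished pair. By the geometric growth in Step 1, these values of $f$ sum to at most $258f_{k+1}$.

Adding the pre-existing bursts, the count in (b) is at most
$$\Big(\frac{3\beta}{32}+\frac{17}{L}+260\varepsilon\Big)f_{k+1}\le\frac\beta4f_{k+1},$$
since $L\ge300/\beta$. This proves (b) for $k+1$. Together with (1) and (∗), it gives
$$(1-\varepsilon-1/10-\beta/4)f_{k+1}\le n_{k+1}\le(1+\varepsilon)f_{k+1},$$
which proves (c) and completes the induction.

Finally, $t_k\to\infty$ by (c) and (d), and $N(t)\ge3n_k/4\ge3f_k/8$ throughout stage $k$. Hence $N(t)\to\infty$. ∎

### Proof of Theorem 3

Since $m\lambda>1$, we can fix $\alpha>0$ such that
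$$(m-1)(\lambda-\alpha m)>1-\lambda. \tag{4}$$
The constants in $O(\cdot)$, and a constant $\kappa>0$ used below, depend only on $m$, $\lambda$ and $\alpha$. We take $\theta$ small relative to them.

A burst is *at* the station of its current batch. It is *released* from a station when it completes a narrow flow there.

We start at a large time $s_0$. Let $Q_h$ be the workload of an auxiliary unit rate queue that receives one unit whenever a wide batch starts at station $h$. Its initial value is the least wide work on any link of that station.

Say that station $k$ is *loaded* at time $s$ if:

- (i) at most $\sqrt\theta\,s$ bursts are at other stations;
- (ii) $Q_k(s)\ge\alpha(m-1)s$;
- (iii) station $k$ holds at least $\alpha(m-1-r)s$ bursts of class $k+r$, for $1\le r\le m-1$.

**Initial state.** Suppose at most $x$ bursts are present, and take $s_0$ large relative to $x$ and $J$. With probability bounded below in terms of $x$ and $s_0$, the following happens in one time unit. For $0\le r<m$, exactly $\lceil\alpha(m-1-r)s_0\rceil+1$ bursts of class $r$ arrive and reach station 0. Their narrow flows there are spread evenly over the links and do not complete.

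Label the end of this unit $s_0$. Station 0 is then loaded.

**Regularity.** Generate the link choices of each class at each station from an i.i.d. sequence, in order of entry. Generate the narrow completions of each class on each link from a Poisson process of rate $\theta^2$, run on the cumulative service given to those flows. By memorylessness, this gives the correct law.

Apply the strong law to these finitely many processes and to the arrivals. For large $s_0$, with probability at least $1/2$, all their deviations up to any time $t\ge s_0$ are below an arbitrarily small multiple of $t$. We fix this multiple after $\theta$, write such errors as $o(t)$, and work on this event.

At most $mt$ bursts have been present by time $t$. Each link has received $O(t/J)$ narrow flows, and has therefore spent time $O(\theta^{-2}t/J)=O(\theta t)$ serving them. Comparing with the auxiliary queue since the link last had no wide work, or since $s_0$, gives
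$$Q_h(t)\le\text{wide work on any link of station }h\le Q_h(t)+O(\theta t). \tag{5}$$

We show that if station $k$ is loaded at $s$, then station $k+1$ is loaded at some $s'\ge(1+\alpha/2)s$.

**Step 1: station $k$ blocks narrow flows.** Let $u$ be the first time after $s$ when $Q_k=\theta s$. By (ii), $u-s\ge\alpha s/2$. Since $\lambda<1$, we have $u=O(s)$.

On $[s,u]$, each link of station $k$ has at least $\theta s$ wide flows by (5), and $O(s/J)$ narrow flows. The narrow flows on the link receive total service $O(s/(\theta J))$. There are thus $O(\theta s/J)$ releases per link, and $O(\theta s)$ in all.

**Step 2: the other stations drain.** A burst with a wide batch at another station during $[s,u]$ was either away from station $k$ at time $s$, or has been released from it since. By (i) and Step 1, each link of the other stations is busy for time $O(\sqrt\theta s)$ in $[s,u]$.

A batch keeps some link busy throughout its life. The bursts counted in (i) therefore reach station $k$, or leave, before $(s+u)/2$.

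In the second half of $[s,u]$, each link of the other stations is then busy for only $O(\theta s)$. A burst away from station $k$ at time $u$ has either been released from it or arrived in the last $O(\theta s)$ time units. There are $O(\theta s)$ such bursts.

Hence at least $\lambda(u-s)-O(\theta s)$ bursts of each class enter station $k$ in $(s,u]$. The balance of $Q_k$ gives
$$(1-\lambda)(u-s)\ge\alpha(m-1)s-O(\theta s). \tag{6}$$
For $1\le r\le m-1$, the number of class $k+r$ bursts at station $k$ at time $u$ is at least
$$\alpha(m-1-r)s+\lambda(u-s)-O(\theta s). \tag{7}$$
Entries are spread evenly over the links, up to $o(s)$. By the per-link bound of Step 1, each link of station $k$ holds at least $\kappa s/J$ flows of class $k+1$ at time $u$.

**Step 3: the backlog moves on.** For $\omega\le s$, a link of station $k$ has at most $\lambda\omega+O(\theta s)$ work to perform in $[u,u+\omega]$, by (5) and Step 2. For a suitable $\omega=O(\theta s)$, every such link is therefore idle at some time in this interval. All batches at station $k$ at time $u$ are then complete by $s'=u+\omega$.

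Of the bursts concerned, class $k$ leaves the network. Class $k+1$ starts wide batches at station $k+1$, and the other classes start narrow flows there. We must show that few of these narrow flows complete by $s'$.

Let $Y$ count the releases from station $k$ since $u$, and let $X$ count those of class $k+1$. While a link still holds $\kappa s/(2J)$ flows of class $k+1$, they receive at least a fixed fraction of its narrow service. Once it holds fewer, they already account for a fixed fraction of its $O(s/J)$ releases. Summing over links, $Y=O(X)+o(s)$ throughout $[u,s']$.

Let $v$ be the first time that $X\ge\omega+\theta s$. Then $v\le s'$ by (7), and $Y(v)=O(\theta s)$. Including new arrivals and the bursts away from station $k$ at $u$, only $O(\theta s)$ bursts visit station $k+1$ during $[u,v]$.

On $[v,s']$ we have $Q_{k+1}\ge\theta s$. The argument of Step 1 then allows only $O(\theta s)$ further releases from station $k+1$. All but $O(\theta s)$ of the bursts present at $s'$ are thus at station $k+1$, which gives (i).

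**Step 4: the backlog has grown.** Put $D=(s'-s)/s$. By (7) and Step 3, the quantity
$$\big[\alpha(m-1-r)+\lambda D-O(\theta)\big]s$$
is a lower bound on $Q_{k+1}(s')$ when $r=1$. When $2\le r\le m-1$, it is a lower bound on the number of class $k+r$ bursts at station $k+1$.

Conditions (ii) and (iii) require it to be at least $\alpha(m-r)(1+D)s$. By (6), the difference divided by $s$ is at least
$$\frac{\alpha(m-1)(\lambda-\alpha m)}{1-\lambda}-\alpha-O(\theta).$$
This is positive for small $\theta$, by (4). The remaining condition, for class $k$, is vacuous. Station $k+1$ is therefore loaded at $s'$.

The argument repeats indefinitely. On $[s,u]$ we have $N\ge\theta s$, and on $[u,s']$ at least $\kappa s-O(\theta s)$ bursts of class $k+1$ remain. Hence $N(t)\to\infty$. The limit in the theorem follows from Theorem 1, since $\rho^*(w,m)$ is nonincreasing in $w$. ∎

## References

[1] J. Roberts and D. Rossi. Size-based scheduling vs fairness for datacenter flows: a queuing perspective. arXiv:2203.12983, 2022.

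[2] M. Chowdhury and I. Stoica. Coflow: a networking abstraction for cluster applications. *HotNets*, 2012.

[3] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[4] A. D. Barbour. Networks of queues and the method of stages. *Adv. Appl. Probab.* 8, 1976.

[5] M. Bramson. Network stability under max–min fair bandwidth sharing. *Ann. Appl. Probab.* 20, 2010.

[6] L. Massoulié. Structural properties of proportional fairness: stability and insensitivity. *Ann. Appl. Probab.* 17, 2007.

[7] S. H. Lu and P. R. Kumar. Distributed scheduling based on due dates and buffer priorities. *IEEE Trans. Automat. Control* 36, 1991.

[8] A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Probl. Inf. Transm.* 28, 1992.

[9] M. Bramson. Instability of FIFO queueing networks with quick service times. *Ann. Appl. Probab.* 4, 1994.

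[10] R. Bhattacharjee, A. Goel and Z. Lotker. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. *SIAM J. Comput.* 34, 2005.

[11] M. Ajmone Marsan, M. Franceschinis, E. Leonardi, F. Neri and A. Tarello. Underload instabilities in packet networks with flow schedulers. *IEEE/ACM Trans. Netw.* 12, 2004.

[12] P. R. Jelenković and E. D. Skiani. Instability of sharing systems in the presence of retransmissions. arXiv:1409.5622, 2014.

[13] A. Charny and J.-Y. Le Boudec. Delay bounds in a network with aggregate scheduling. *QofIS*, 2000.

[14] Z. Lotker, B. Patt-Shamir and A. Rosén. New stability results for adversarial queuing. *SIAM J. Comput.* 33, 2004.
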